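\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\block}{\texttt{block}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\sg}[1]{\mathsf{#1}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\inapp}{(\emph{Proof in the Appendix})}

\title{Simulating Computable Selection Rules of Logic Programs\\
with \block\ Declarations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that \block\ declarations, together with Prolog's default
left-to-right order, can express every computable selection rule on linear
queries. From a definite program over a finite alphabet and such a rule, we
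construct one pure program with \block\ declarations that reproduces the
SLD-tree of every linear atomic query, whatever its mode. The answers, their
order and termination are preserved, although a non-ground answer may come
with harmless blocked atoms. For a polynomial-time rule, the overhead per
node is polynomial in its depth and in the sizes of the query and the answer.
If one may also wait for two terms to become identical or non-unifiable, the
result holds for all atomic queries. Three unconditional exponential lower
bounds on tree size show that the delays, the default order and (for
non-linear queries) a test beyond \block\ declarations are all needed. In
particular, some relation is computable in quadratic time in each of two
modes, but every pure Prolog program for it has exponentially large trees in
one of them.
\end{abstract}

\section{Introduction}

A logic program does not say which atom of a query is to be resolved next.
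This choice is left to a \emph{selection rule}, and it determines whether the
search terminates and how large it is~\cite{Kow79}. Prolog takes the leftmost
atom. Since a good choice depends on the mode in which a predicate is called,
most systems also offer \emph{delay declarations}, which postpone an atom
until its arguments are instantiated far enough.

Smaus, Hill and King~\cite{SHK01} base their verification methods on three
positions:
(a)~a single program should be allowed to serve several modes;
(b)~\block\ declarations, which merely wait for arguments to be non-variable,
are sufficient;
(c)~the default left-to-right order must be taken into account, which they do
by considering \emph{left-based} derivations.
They support these positions with examples and with results for certain moded
and typed programs. Behind all three lies a general question. How much of the
control permitted by SLD-resolution can one pure program obtain from \block\
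declarations?

One would expect the answer to be ``not much''. A \block\ declaration reacts
to the presence of a binding and never to its absence. A selection rule can
see that a variable is unbound, count such variables, and run an arbitrary
algorithm on the result. Programmers who want such a rule turn to extra-logical
tests such as \texttt{var/1}.

Our main result (Theorem~\ref{main}) is that on \emph{linear} queries, those
without repeated variables, \block\ declarations give all of it. For every
definite program $P$ over a finite alphabet and every computable selection
rule $R$, there is a pure program $P^R$ with \block\ declarations whose
left-based trees reproduce the SLD-trees of $P$ via $R$. The same program
works for all linear atomic queries, including partially instantiated ones.
It gives the same answers in the same order and terminates on the same
queries. If $R$ runs in polynomial time, the overhead at a node is polynomial
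in the depth and in the sizes of the query and the answer. Only declarations
that wait for a single argument are used, so the result also holds for
\texttt{freeze}~\cite{Col82}.

There are two qualifications. First, a non-ground answer may be accompanied
by blocked auxiliary atoms, which do not constrain it. This is unavoidable
(Example~\ref{residue}). Secondly, non-linear queries need one more delay
construct, which waits until two terms are identical or non-unifiable. With
it, the result holds for all atomic queries (Theorem~\ref{nonlinear}).

We then prove that each ingredient is needed. The following bounds measure
the whole tree, that is, the cost of finding all answers. They apply to every
definite program for the relation concerned, however it is written.

(a) There is a relation computable in quadratic time in each of two modes,
such that every program without delays has exponentially large trees in one
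of the modes (Theorem~\ref{mix}). With \block\ declarations, in contrast, one
program can be polynomial in all the modes in which the relation can be
computed in polynomial time (Corollary~\ref{modes}).

(b) On non-linear queries, \block\ declarations alone can lose an exponential
factor against a polynomial-time rule (Theorem~\ref{differ}).

(c) If the order of selectable atoms is left open, an exponential factor can
be lost with any delay declarations under which selectable atoms stay
selectable when instantiated (Theorem~\ref{mix}).

In (b) and (c), the program is required not to flounder on a certain linear
query that has only ground answers.

The idea of the construction is as follows. A network of blocked atoms can
only compute monotone functions of the bindings in a query. However, if the
\emph{size} of the query is known, then what is absent can be inferred from
what is present, as in Berkowitz's simulation of negation in circuits for
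slice functions~\cite{Ber82,Val86}. We therefore build one network for each
possible size, and use the left-to-right order to start the network for the
true size first. It carries out the whole search. By the time the others
start, nothing is left for them to decide.

Section~\ref{prelims} fixes the terminology. Section~\ref{gates-sec}
translates a selection rule into monotone networks, and
Section~\ref{sim-sec} implements these networks and proves the simulation
theorems. The lower bounds are in Section~\ref{lower-sec}.
Section~\ref{related} compares our results with earlier work, and
Section~\ref{discussion} discusses their limits.

\section{Basic Concepts and Notation}\label{prelims}

\subsection{Standard Notions}\label{standard}

We follow Lloyd~\cite{Llo87} and Apt~\cite{Apt97}. Programs are finite and
definite, without built-ins or cut, and unification includes the occur-check.
The number of clauses of $P$ is $\|P\|$. We fix a finite alphabet $\Sigma$
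containing the function and predicate symbols of $P$, and regard atoms as
terms. Initial queries are single atoms over $\Sigma$.

The \textbf{word} of a term is given by $w(x)=*$ for a variable $x$, and
\[
w(f(t_1,\dots,t_r)) \;=\; f\,w(t_1)\cdots w(t_r)\,\# \qquad (r\ge 0).
\]
The \textbf{size} $|t|$ is the length of $w(t)$. A term is \textbf{linear} if
no variable occurs in it twice. A linear term is determined by its word up to
renaming.

Atoms in a derivation have \textbf{addresses}. The initial atom has the empty
address. When the atom at $v$ is resolved, the body atoms get the addresses
$v{\cdot}1,v{\cdot}2,\dots$. If a derivation from $q$ has computed the
substitution $\theta$, we call $q\theta$ its \textbf{current instance}. If
the derivation is successful, this is its \textbf{answer}.

We use the following standard facts (see \cite{Apt97,Llo87} and
\cite[Lemma~1]{Nai14}).
\begin{description}
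\item[Lifting.] A sequence of steps, each given by an address and a clause,
is possible if and only if the equations between the selected atoms and the
renamed clause heads have a common unifier. Hence steps that lead from $q$ to
a query $Q$ with current instance $q\theta$ are possible from an instance
$q'$ of $q$ if and only if $q'$, renamed apart, unifies with $q\theta$. The
resulting query and current instance are obtained by applying the most
general unifier to $Q$ and $q\theta$.
\item[Completeness.] All SLD-trees for $q$ have the same answers up to
renaming. A ground instance of $q$ follows from the program if and only if it
is an instance of one of them.
\end{description}

We also need the usual simulation of Turing machines by clauses with at most
one body atom~\cite{Tar77}. Terms are converted to and from tape contents by
clauses of the same kind, using an explicit stack.

\begin{propo}\label{tm}
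Let $F$ be a computable function from tuples of ground terms over a finite
alphabet to such terms. There is a program with at most one body atom per
clause such that, for ground $\mathbf t$, the SLD-tree of $f(\mathbf t,Y)$ is
a single successful branch. In each step the ground arguments determine the
clause, and the last step binds $Y$ to $F(\mathbf t)$. If $F$ is computable in
polynomial time, the branch has polynomial length.
\end{propo}

\subsection{\block\ Declarations and Left-based Trees}

A \block\ declaration for $p$ lists patterns $p(b_1,\dots,b_r)$ with each
$b_i$ either \texttt{-} or \texttt{?}. An atom is \textbf{blocked} if, for one
of the patterns, all its arguments marked \texttt{-} are variables. Otherwise
it is \textbf{selectable}. We call $p$ \textbf{frozen} if its only pattern is
\verb|p(-,?,...,?)|. A derivation is \textbf{delay-respecting} if it selects
only selectable atoms. It \textbf{flounders} if it reaches a non-empty query
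all of whose atoms are blocked.

\begin{defi}[left-based~\cite{SHK01}]
If a query in a delay-respecting derivation has a prefix without selectable
atoms, then the atoms of this prefix and all their descendants are
\textbf{waiting}. The derivation is \textbf{left-based} if each selected atom
is waiting or is the leftmost selectable atom.
\end{defi}

\noindent
Thus nothing is assumed about the order of woken atoms. Always selecting the
leftmost selectable atom is one way of being left-based.

In a \textbf{delay-respecting tree}, a selectable atom is selected at every
node that has one, and the children are its resolvents in clause order. The
node \textbf{fails} if there are none. The tree is \textbf{left-based} if all
its branches are. The \textbf{LD-tree} is the SLD-tree in which the leftmost
atom is always selected.

\subsection{Selection Rules and Their Simulation}

A \textbf{selection rule} $R$ chooses an atom in the last query of each finite
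derivation whose last query is non-empty. It may inspect the whole
derivation, but does not depend on the names of variables. We give names to
the clauses of $P$, and identify a node of the SLD-tree of $P\cup\{q\}$ via
$R$ with the sequence $\gamma$ of clause names leading to it. Its length is
$|\gamma|$.

\begin{defi}[computable, feasible]
Let $\nxt(q,\gamma)$ be the address of the atom selected at $\gamma$ if
$\gamma$ is a node with a non-empty query, and let $\nxt(q,\gamma)=\stp$
otherwise. The rule $R$ is \textbf{computable} if $\nxt$ is, and
\textbf{feasible} if $\nxt$ is computable in time polynomial in
$|q|+|\gamma|$.
\end{defi}

\begin{example}
When terms are represented with sharing, a derivation can be replayed in
polynomial time. So the following rules are feasible: select an atom that
unifies with the fewest clause heads; select an atom with the fewest unbound
variables; prefer atoms whose first argument is a nil-terminated list; use
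one order of the clause bodies for each mode of the initial query.
\end{example}

The next definition says what it means to reproduce an SLD-tree.

\begin{defi}[simulation]\label{sim}
Let $V$ be an SLD-tree of $P\cup\{q\}$. A delay-respecting tree $U$ for $q$
and another program \textbf{simulates} $V$ if, as an ordered tree, it arises
from $V$ in two stages. First, at most $\|P\|$ additional leaves are attached
to each node with a non-empty query. Then each node $\gamma$ is stretched to a
finite path $U_\gamma$. For the leaves $\gamma$ after the first stage, we
require the following.
\begin{enumerate}
\item If $\gamma$ is a successful leaf of $V$ with answer $a$, then $U_\gamma$
ends in a query without selectable atoms, with current instance $a$ up to
renaming. This query is empty if $a$ is ground.
\item For any other leaf $\gamma$, the last node of $U_\gamma$ fails.
\end{enumerate}
A family of simulations has \textbf{polynomial overhead} if there is one
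polynomial $\pi$ such that $U_\gamma$ has length at most $\pi(|a|+|\gamma|)$
in case~1, and at most $\pi(|q|+|\gamma|)$ for all other nodes.
\end{defi}

\noindent
If $U$ simulates $V$, then $U$ is finite exactly when $V$ is, and depth-first
search produces the same sequence of answers in both. With polynomial
overhead, the size of $U$ is polynomial in the sizes of $V$, $q$ and the
answers.

\section{Selection Rules as Networks of Gates}\label{gates-sec}

In this section and the next, $P$ and a computable rule $R$ are fixed. We
express $R$ by propositional Horn clauses. These refer to the symbols that
are present in a query, but never to the absence of a symbol.

A \textbf{signal} is a ground term over a suitable finite alphabet, with
numbers written in unary. A \textbf{gate} is an implication $x\wedge y\to z$
between signals, and $x\to z$ abbreviates $x\wedge x\to z$. A \textbf{letter}
is a symbol of $\Sigma$, a clause name, $*$ or $\#$. For linear $q$ we write
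$\nxt(w(q)\gamma)$ for $\nxt(q,\gamma)$. On all other words of letters, $\nxt$
is $\stp$.

The first argument $k$ of a signal is a guess of the size of the query. The
signal $\sg{tick}(k)$ starts the network for this guess. The signal
$\sg{in}(k,j,a)$ says that the $j$th letter of $w(q)\gamma$ is $a$, and
$\sg{sel}(k,n,v)$ says that $\nxt$ maps the first $n$ letters to $v$. Only the
signals $\sg{go}(v)$ carry no guess. They release the atom with address $v$.

\subsection{Reading a Term of Known Size}

We give the root of a term the \textbf{position} $1$, and the $i$th argument
of the subterm at $u$ the position $u{\cdot}i$. We obtain $u^+$ from $u$ by
adding one to the last entry. The \textbf{edges} of an $r$-ary symbol $f$ at
position $u$ are
\[
u\xrightarrow{\;f\;}u{\cdot}1,\qquad
u{\cdot}i\xrightarrow{\;*\;}u{\cdot}(i+1)\quad(1\le i\le r),\qquad
u{\cdot}(r+1)\xrightarrow{\;\#\;}u^+ .
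\]
A $*$-edge skips an argument, whether or not it is a variable. The following
lemma says that the size of the term reveals which skips are justified.

\begin{lemma}\label{path}
Let $t$ be a non-variable term. In the graph formed by the edges of all symbol
occurrences in $t$, there is exactly one path of length $|t|$ from $1$ to $2$.
It spells $w(t)$.
\end{lemma}

\begin{proof}
Let $t'=f(t_1,\dots,t_r)$ be the subterm at $u$, and consider the edges of the
symbols in $t'$. We show by induction that they form a unique longest path
from $u$ to $u^+$, and that it spells $w(t')$. Every path from $u$ to $u^+$
takes the $f$-edge, visits $u{\cdot}1,\dots,u{\cdot}(r+1)$ in this order, and
takes the $\#$-edge. If $t_i$ is a variable, the only way from $u{\cdot}i$ to
$u{\cdot}(i+1)$ is the $*$-edge. Otherwise one can also use the edges of
$t_i$. Their unique longest path spells $w(t_i)$ and has length at least two,
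so it is longer than the $*$-edge.
\end{proof}

\subsection{Computing the Selected Address}

Once the letters are available as signals, $\nxt$ can be evaluated by the
usual encoding of computations in Horn clauses~\cite{JL76}.

\begin{lemma}\label{horn}
For $1\le k\le n$ and $v$ an address or $\stp$, one can compute a finite set
of gates $H(k,n,v)$ with the following properties.
\begin{enumerate}
\item Apart from private signals $\sg{tab}(k,n,v,\dots)$, the only premises
are signals $\sg{in}(k,j,a)$ with $j\le n$, and the only conclusion is
$\sg{sel}(k,n,v)$.
\item For $h\le n$, the signal $\sg{sel}(k,n,v)$ is derivable from
$\sg{in}(k,1,a_1),\dots,\sg{in}(k,h,a_h)$ if and only if $h=n$ and
$\nxt(a_1\cdots a_n)=v$.
\end{enumerate}
If $R$ is feasible, $H$ is computable in polynomial time. \inapp
\end{lemma}

\subsection{Following a Derivation}

The network must grow with the query and with the derivation. We record a
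derivation in a term $T$ built from clause names, where the arity of a name is
the number of body atoms of the clause. The subterms of $T$ are addressed in
the same way as atoms.

\begin{defi}[items and their gates]\label{items}
The \textbf{items} of a pair of terms $(X,T)$, and the sets of gates
$\Gamma(I,n)$ for an item $I$ and $n\ge1$, are as follows.
\begin{enumerate}
\item There is an item $\sg{sym}(u,f)$ for each symbol $f$ at a position $u$
of $X$. Its gates are $\sg{tick}(n)\to\sg{fw}(n,0,1)$ and
$\sg{tick}(n)\to\sg{bw}(n,n,2)$, and, for each edge $y\xrightarrow{a}z$ of $f$
at $u$ and each $1\le j\le n$,
\begin{gather*}
\sg{fw}(n,j-1,y)\to\sg{fw}(n,j,z),\qquad
\sg{bw}(n,j,z)\to\sg{bw}(n,j-1,y),\\
\sg{fw}(n,j-1,y)\wedge\sg{bw}(n,j,z)\to\sg{in}(n,j,a).
\end{gather*}
\item There is an item $\sg{wanted}(v)$ for $v=\stp$ and for each address $v$
of a subterm of $T$, variables included. Its gates are those of $H(k,n,v)$ and
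$\sg{sel}(k,n,v)\to\sg{go}(v)$, for $1\le k\le n$.
\item There is an item $\sg{used}(v,c)$ for each clause name $c$ at an address
$v$ of $T$. Its gates are $\sg{sel}(k,n,v)\to\sg{in}(k,n+1,c)$, for
$1\le k\le n$.
\end{enumerate}
The \textbf{network} of $(X,T)$ is the union of the sets $\Gamma(I,n)$ over
all its items $I$ and all $n\le|X|+|T|$.
\end{defi}

Binding a variable of the query would change its size and invalidate the
guess. So we shall resolve a fresh variable in place of the query, and unify
the two only at the end. This leads to the following notion.

\begin{defi}[history]
Let $\gamma=c_1\cdots c_m$, and let $v_i=\nxt(q,c_1\cdots c_{i-1})$ for
$1\le i\le m+1$. Then $\gamma$ is a \textbf{history} for $q$ if
$v_1,\dots,v_m$ are addresses and the equations of the steps
$(v_1,c_1),\dots,(v_m,c_m)$ have a unifier when $q$ is replaced by a fresh
variable. We write $T_\gamma$ for the term with $c_i$ at address $v_i$
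($1\le i\le m$) and distinct variables elsewhere.
\end{defi}

\noindent
Every node of the SLD-tree via $R$ is a history. Every other history extends a
node with a non-empty query by one clause name. So the histories form a tree
as in the first stage of Definition~\ref{sim}. Note that
$m<|T_\gamma|=O(m+1)$.

The following lemma says that with the right guess, the network releases
exactly the atoms that $R$ selects.

\begin{lemma}\label{closure}
Let $q$ be linear, $\ell=|q|$, and $\gamma=c_1\cdots c_m$ a history for $q$.
In the network of $(q,T_\gamma)$, the signal $\sg{go}(v)$ is derivable from
$\sg{tick}(\ell)$ if and only if $v\in\{v_1,\dots,v_{m+1}\}$.
\end{lemma}

\begin{proof}
No gate changes the guess, and $\sg{go}(v)$ is never a premise. So only the
guess $\ell$ matters. Write $w(q)\gamma=a_1\cdots a_{\ell+m}$. We show by
induction on $i=0,\dots,m$ that
\begin{enumerate}
\item[(1)] for $j\le\ell+i$, the signal $\sg{in}(\ell,j,a)$ is derivable if and
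only if $a=a_j$;
\item[(2)] $\sg{sel}(\ell,\ell+i,v)$ is derivable if and only if $v=v_{i+1}$.
\end{enumerate}
The signal $\sg{fw}(\ell,j,y)$ is derivable exactly when there is a path of
length $j$ from $1$ to $y$, and $\sg{bw}(\ell,j,z)$ exactly when there is a
path of length $\ell-j$ from $z$ to $2$. Only the gates of $\sg{sym}$ items
conclude $\sg{in}(\ell,j,a)$ with $j\le\ell$. Hence Lemma~\ref{path} gives (1)
for $i=0$.

By Lemma~\ref{horn}, (1) implies (2), because $\sg{wanted}(v_{i+1})$ is an
item and $\ell+i\le\ell+|T_\gamma|$. For $i<m$, the only item
$\sg{used}(v_{i+1},c)$ has $c=c_{i+1}$. This gives (1) for $i+1$.

There is no item $\sg{used}(v_{m+1},c)$, so no signal
$\sg{in}(\ell,\ell+m+1,a)$ is derivable. By Lemma~\ref{horn} and induction on
$n>\ell+m$, no $\sg{sel}(\ell,n,v)$ and no $\sg{in}(\ell,n+1,a)$ is derivable
either. The claim now follows from (2).
\end{proof}

\section{Simulating a Selection Rule}\label{sim-sec}

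\subsection{The Transformed Program}

The program $P^R$ is shown in Figure~\ref{prog}. The predicates
\begin{center}
\texttt{node}, \texttt{finish}, \texttt{inside}, \texttt{leq}, \texttt{start},
\texttt{scan}, \texttt{each}, \texttt{install}, \texttt{both}, \texttt{pass}
\end{center}
are frozen, and there are no other declarations. All auxiliary predicates are
new. Positions and addresses are stored as reversed lists, and a symbol inside
an item or signal is represented by a constant.

There is one clause for \texttt{inside} and one for \texttt{scan} for each
symbol \texttt{f} that is in $\Sigma$ or is a clause name. There is one clause
for \texttt{cell} for each symbol \texttt{g} of the alphabet of signals. The
symbol \texttt{t} has one argument for each such \texttt{g}, and \texttt{S0}
occupies the argument belonging to \texttt{g}. Finally,
$\mathtt{gates}(I,n,\mathit{Gs})$ is defined by Proposition~\ref{tm} and
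computes the list of the gates in $\Gamma(I,n)$. This is the only place where
$R$ is used, apart from the choice of the alphabet of signals.

\begin{figure}[t]
\hrule\medskip
\small
\begin{verbatim}
p(X1,...,Xr) :- main(p(X1,...,Xr)).      % for each predicate p of Sigma
main(X) :-
  len(X,0,K), len(T,K,N), scan(X,[1],N,S,D), goal(Y,T,[],N,S,D),
  await(stop,G,N,S,D), finish(G,X,Y,D), start(K,0,S).

% Resolution with the clauses of P
goal(A,T,V,N,S,D) :- await(V,G,N,S,D), node(G,A,T,V,N,S,D).
await(V,G,N,S,D) :- each(N,0,wanted(V),S,D), cell(go(V),S,G).
node(_,h,c(T1,...,Tr),V,N,S,D) :-        % for each clause c: h :- b1,...,br
  each(N,0,used(V,c),S,D),
  goal(b1,T1,[1|V],N,S,D), ..., goal(br,Tr,[r|V],N,S,D).
finish(_,X,X,on).

% Measuring terms and guessing the size
len(X,A,B) :- leq(s(A),B), inside(X,A,B).
inside(f(X1,...,Xr),A,s(Ar)) :-          % A0 stands for s(A)
  len(X1,A0,A1), ..., len(Xr,A{r-1},Ar).
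leq(0,_).
leq(s(A),s(B)) :- leq(A,B).
start(0,_,_).
start(s(K),J,S) :- start(K,s(J),S), fire(s(J),S).
fire(J,S) :- cell(tick(J),S,on).

% Building and running the network
scan(f(X1,...,Xr),U,N,S,D) :-
  each(N,0,sym(U,f),S,D),
  scan(X1,[1|U],N,S,D), ..., scan(Xr,[r|U],N,S,D).
each(0,_,_,_,_).
each(s(N),J,I,S,D) :-
  gates(I,s(J),Gs), install(Gs,S,D), each(N,s(J),I,S,D).
install([],_,_).
install([gate(A,B,C)|Gs],S,D) :-
  cell(A,S,CA), cell(B,S,CB), cell(C,S,CC),
  both(CA,CB,CC), pass(D,CA), pass(D,CB), install(Gs,S,D).
both(_,CB,CC) :- pass(CB,CC).
pass(_,on).
cell(g(X1,...,Xr),t(_,...,S0,...,_),Sr) :-
  cell(X1,S0,S1), ..., cell(Xr,S{r-1},Sr).
\end{verbatim}
\caption{The program $P^R$\label{prog}}
\medskip\hrule
\end{figure}

We write $X$, $Y$, $T$, $K$, $N$, $S$, $D$ for the current values of the
variables of \texttt{main}. The query is $X$. The clauses of $P$ are applied
to $Y$ and recorded in $T$. The numerals $K$ and $N$, whose tails may be
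unbound, grow to $|X|$ and $|X|+|T|$. The store $S$ is a trie with one
variable for each signal. When a branch succeeds, $D$ is bound and all
remaining gates are released.

We abbreviate $\mathtt{fire}(\mathtt{s}^j(0),S)$ to $\mathtt{fire}(j)$. The
\textbf{atom for} $v$ is the \texttt{node} atom whose fourth argument is $v$,
or the \texttt{finish} atom if $v=\stp$. Atoms using \texttt{node},
\texttt{finish} or \texttt{fire} are \textbf{key atoms}, and steps resolving
them are \textbf{key steps}. All other atoms are \textbf{routine}. A query is
\textbf{quiet} if it has no selectable routine atom.

The following lemma says that the routine atoms do their work correctly in any
order. It does not assume that derivations are left-based.

\begin{lemma}\label{routine}
Consider a finite delay-respecting derivation of $P^R\cup\{q\}$ in which
\texttt{main} has been resolved, with last query $Q$. Let $Z$ be the set of
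signals derivable in the network of $(X,T)$ from those $\sg{tick}(j)$ for which
$\mathtt{fire}(j)$ has been resolved.
\begin{enumerate}
\item Each selectable routine or \texttt{fire} atom of $Q$ has exactly one
resolvent. The step does not instantiate $X$, $Y$, $T$, $D$ or the second
argument of a \texttt{node} atom.
\item The length of the derivation is bounded by a function of $|X|+|T|$. If
$R$ is feasible, it is bounded by a polynomial in $|X|+|T|$.
\item The \texttt{fire} atoms created so far are
$\mathtt{fire}(1),\dots,\mathtt{fire}(j)$ for some $j\le|X|$. If $Q$ is quiet,
then $j=|X|$.
\item Suppose \texttt{finish} has not been resolved and the atom for $v$
occurs in $Q$. If this atom is selectable, then $\sg{go}(v)\in Z$. If $Q$ is
quiet, the converse holds too.
\item If \texttt{finish} has been resolved, $X$ and $T$ are ground and $Q$ is
quiet, then $Q$ contains no routine atom.
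\end{enumerate}
\inapp
\end{lemma}

\subsection{Linear Queries}

The selection rule enters in just one place. The clause for \texttt{start} has
its recursive call \emph{first}, so that the largest guess ends up leftmost.

\begin{lemma}\label{first}
Let $\ell=|q|$. In a left-based derivation of $P^R\cup\{q\}$, the first key
step resolves $\mathtt{fire}(\ell)$. At that point the query ends with
$\mathtt{fire}(\ell),\dots,\mathtt{fire}(1)$, and none of these atoms is ever
waiting.
\end{lemma}

\begin{proof}
Before the first key step we have $X=q$ and $Z=\emptyset$. By
Lemma~\ref{routine}\,(4), no \texttt{node} or \texttt{finish} atom is
selectable. Once \texttt{main} has been resolved, the query ends with at most
one \texttt{start} atom followed by
$\mathtt{fire}(j),\dots,\mathtt{fire}(1)$, where $j\le\ell$.

A \texttt{fire} atom is always selectable. So it can be waiting only if it
descends from a \texttt{start} atom that was blocked together with everything
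to its left. A query in which this happens before the first key step is quiet.
By Lemma~\ref{routine}\,(3) it already contains all $\ell$ \texttt{fire}
atoms, and they do not descend from its \texttt{start} atom. Hence none of
them is ever waiting.

The first key step therefore selects a \texttt{fire} atom that is the leftmost
selectable atom. Then the query is quiet, so $j=\ell$ and the selected atom is
$\mathtt{fire}(\ell)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $P$ be a definite program over a finite alphabet $\Sigma$, and let $R$ be
a computable selection rule. For every linear atom $q$ over $\Sigma$, every
left-based tree of $P^R\cup\{q\}$ simulates the SLD-tree of $P\cup\{q\}$ via
$R$. If $R$ is feasible, the overhead is polynomial.
\end{theorem}

\begin{proof}
Let $U$ be the left-based tree, $V$ the SLD-tree, and $\ell=|q|$. By
Lemma~\ref{routine}\,(1)--(3) and Lemma~\ref{first}, $U$ begins with a finite
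path that leads to the selection of $\mathtt{fire}(\ell)$. We count this path
as part of $U_\gamma$ for the empty history $\gamma$.

Now let $\gamma=c_1\cdots c_m$ be a history. Consider a node of $U$ reached by
a derivation whose key steps resolve first $\mathtt{fire}(\ell)$, and then the
atoms for $v_1,\dots,v_m$ using the clauses for $c_1,\dots,c_m$. At this node
$X=q$ and $T=T_\gamma$. The query contains the atom for $v_{m+1}$. It ends with
$\mathtt{fire}(\ell-1),\dots,\mathtt{fire}(1)$ and has no other \texttt{fire}
atoms.

By Lemmas~\ref{closure} and~\ref{routine}\,(4), the only \texttt{node} or
\texttt{finish} atom that can be selectable is the atom for $v_{m+1}$.
Moreover, either this atom or some routine atom \emph{is} selectable. So no
\texttt{fire} atom is the leftmost selectable atom. As none is waiting, none
is selected. By Lemma~\ref{routine}\,(1) and~(2), $U$ therefore continues as a
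finite path until the atom for $v_{m+1}$ is selected. There are three cases.

\textbf{Case 1:} $v_{m+1}$ is an address. The second arguments of the
\texttt{node} atoms have been instantiated only by the equations of the steps
$(v_i,c_i)$, with $Y$ in place of $q$. So the resolvents correspond, in clause
order, to the names $c$ such that $\gamma c$ is a history. To each of them the
same argument applies. If there are none, the node fails.

\textbf{Case 2:} $v_{m+1}=\stp$ and $\gamma$ is not a node of $V$. By lifting,
$X$ and $Y$ do not unify. Hence \texttt{finish} fails.

\textbf{Case 3:} $v_{m+1}=\stp$ and $\gamma$ is a successful leaf of $V$ with
answer $a$. By lifting, \texttt{finish} succeeds and instantiates $X$ to $a$.
Now $T$ is ground, and only routine and \texttt{fire} atoms remain or are
created. By Lemma~\ref{routine}\,(1) and~(2), $U$ continues as a finite path
to a query without selectable atoms, and $X$ does not change. If $a$ is
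ground, this query is empty by Lemma~\ref{routine}\,(5).

Thus $U$ is the tree of histories with each node stretched to a finite path,
as Definition~\ref{sim} requires. The bound on the overhead follows from
Lemma~\ref{routine}\,(2), since $|T_\gamma|=O(|\gamma|+1)$ and $X$ is $q$ or
$a$.
\end{proof}

\noindent
The atoms left over with a non-ground answer do not constrain it. The proof of
Lemma~\ref{routine} does not depend on how $X$ gets instantiated. So if the
answer is later made ground with terms over $\Sigma$, these atoms are resolved
away without choice or failure.

\subsection{Non-linear Queries}

The word of a query does not show which variables coincide. To detect this,
we use a predicate defined by the fact \verb|same(_,_,on)|. Its atoms are
selectable when their first two arguments are identical or non-unifiable. We
call this the \textbf{identity test}. It is the condition \texttt{?=} of the
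construct \texttt{when} in SICStus Prolog, and it is preserved by
instantiation.

\begin{theorem}\label{nonlinear}
Let $P$, $\Sigma$ and $R$ be as in Theorem~\ref{main}. There is a program with
frozen predicates and the identity test for which the conclusions of that
theorem hold for every atom $q$ over $\Sigma$.
\end{theorem}

\begin{proof}
Add the following clauses to $P^R$, where \texttt{f} ranges over $\Sigma$, and
\texttt{rows1} and \texttt{cols1} are frozen.
{\small
\begin{verbatim}
  rows(A,B,pair(W1,W2)) :- cols(B,A,W1), rows1(A,B,W2).
  rows1(f(A1,...,Ar),B,f(W1,...,Wr)) :- rows(A1,B,W1), ..., rows(Ar,B,Wr).
  cols(B,A,pair(W1,W2)) :- same(B,A,W1), cols1(B,A,W2).
  cols1(f(B1,...,Br),A,f(W1,...,Wr)) :- cols(B1,A,W1), ..., cols(Br,A,Wr).
\end{verbatim}
}
\noindent
Put \texttt{rows(X,X,W)} at the front of the body of \texttt{main}, and let
\texttt{len} and \texttt{scan} read \texttt{W} instead of \texttt{X}. Give
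\texttt{inside} and \texttt{scan} clauses for \texttt{pair} and \texttt{on}.

We count the new atoms as routine. Each selectable one has exactly one
resolvent and instantiates only $W$. Together they take $O(|X|^2)$ steps. When
none is selectable, $W$ has a value $W(X)$ that depends only on $X$, and at
all times $W$ is at least as general as $W(X)$. The term $W(X)$ has size
$O(|X|^2)$ and is ground if $X$ is. It records the symbols of $X$. It also has
a leaf for each pair of subterm occurrences, which is \texttt{on} if they pass
the identity test and a variable otherwise. Two occurrences of variables pass
the test exactly when they are the same variable.

So $q$ can be recovered from $w(W(q))$, up to renaming and in polynomial time.
Define $\nxt$ on words by $\nxt(w(W(q))\gamma)=\nxt(q,\gamma)$. Linearity was
used only to make the corresponding definition in Section~\ref{gates-sec}. The
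preceding proofs now apply with $\ell=|W(q)|$, and with $W(X)$ in place of $X$
wherever $X$ is measured or scanned.
\end{proof}

\subsection{One Program for Several Modes}

A \textbf{mode} $M$ of a predicate $p$ is a set of input positions. An
\textbf{$M$-query} has ground terms in these positions and distinct variables
in the others. A set $F$ of ground atoms using $p$, over a finite alphabet, is
\textbf{tractable in} $M$ if the instances in $F$ of any $M$-query can be
listed in time polynomial in the size of the query. The algorithms for
different modes may be unrelated. The following corollary says that they can
nevertheless be merged.

\begin{coro}\label{modes}
Let $F$ be tractable in each of the modes $M_1,\dots,M_k$. Then there is one
program with \block\ declarations such that every left-based tree of every
$M_i$-query has polynomial size, has no floundering branch, and yields exactly
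the instances of the query in $F$, each once.
\end{coro}

\begin{proof}
Using Proposition~\ref{tm}, define a predicate $p_i$ that computes the list of
solutions from the inputs of $M_i$, without repetitions, and then chooses a
member. Let $P$ consist of these definitions and the clause
$p(\mathbf x)\leftarrow p_1(\mathbf x),\dots,p_k(\mathbf x)$. Let $R$ first
solve the first $p_i$ whose inputs are ground in the query, if there is one,
and then the others, each from left to right. This rule is feasible. For an
$M_i$-query, the first call has polynomially many answers of polynomial size.
For each of them the other calls are ground, have polynomial trees and succeed
once. Now apply Theorem~\ref{main}.
\end{proof}

\section{Necessity of the Assumptions}\label{lower-sec}

We say that a program $P'$ \textbf{agrees} with $P$ on an atom $G$ if the same
ground instances of $G$ follow from both. The lower bounds below hold for all
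such $P'$. They do not require that $P'$ resembles $P$, or that it simulates
any tree.

\subsection{Delays and the Default Order}

Consider the program $P_{\mathrm{mix}}$ in Figure~\ref{mix-fig}. We regard bit
lists as vectors over $\mathbb F_2$. For $a=(a_1,\dots,a_{n-1})$, let $L_a$ be
the lower triangular $n\times n$ matrix with entries $a_{i-j}$ for $i\ge j$,
where $a_0=1$. Let $J$ be the matrix that reverses a vector. For $x,y$ of
length $n$, the atom $\mathtt{mix}(a,b,x,y)$ holds if and only if $x$ and $y$
are bit lists with $JL_ax=L_by$. We call such a pair $(x,y)$ a
\textbf{solution}. For fixed $a$ and $b$, the solutions form a space of
dimension $n$, and each of $x$ and $y$ determines the other.

\begin{figure}[t]
\hrule\medskip
\small
\begin{verbatim}
mix(A,B,X,Y) :- mul(X,U,A,[]), rev(U,[],V,V), mul(Y,V,B,[]).

mul([],[],_,_).
mul([X|Xs],[U|Us],A,H) :- dot(H,A,D), xor(D,X,U), mul(Xs,Us,A,[X|H]).

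dot([],_,0).
dot([0|H],[_|A],D) :- dot(H,A,D).
dot([1|H],[B|A],D) :- dot(H,A,C), xor(B,C,D).

rev([],V,V,[]).
rev([X|U],W,V,[_|L]) :- rev(U,[X|W],V,L).

xor(0,0,0).   xor(0,1,1).   xor(1,0,1).   xor(1,1,0).
\end{verbatim}
\caption{The program $P_{\mathrm{mix}}$\label{mix-fig}}
\medskip\hrule
\end{figure}

Let $G=\mathtt{mix}(a,b,[X_1,\dots,X_n],[Y_1,\dots,Y_n])$. Its $2^{n+1}$
\textbf{moded instances} are obtained by replacing either all $X_i$ or all
$Y_i$ by bits.

\begin{example}\label{mix-ex}
Both \texttt{mul} and \texttt{rev} work in either direction under the
left-to-right rule, with trees of size $O(n^2)$. Let $R$ be this rule, except
that the three body atoms of \texttt{mix} are solved in reverse order when the
last argument of the query is ground. Then $R$ is feasible, and each moded
instance has an SLD-tree of size $O(n^2)$. By Theorem~\ref{main},
$P_{\mathrm{mix}}^R$ has left-based trees of polynomial size for all moded
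instances. Its left-based derivations for $G$ do not flounder, since all
answers are ground.
\end{example}

We choose $a$ and $b$ so that no small set of bits of a solution is correlated.

\begin{lemma}\label{code}
For $n\ge20$ there are $a$ and $b$ such that no non-zero linear form in at
most $n/5$ of the $2n$ coordinates vanishes on all solutions. \inapp
\end{lemma}

\noindent
The following theorem says that Example~\ref{mix-ex} cannot be matched without
delays, nor without a restriction on the order of selectable atoms.

\begin{theorem}\label{mix}
Let $n$ be a positive multiple of $20$, let $a,b$ be as in Lemma~\ref{code},
and let $P'$ be any definite program that agrees with $P_{\mathrm{mix}}$ on
$G$. Put $s=2^{n/20}/(2\|P'\|)$.
\begin{enumerate}
\item For some moded instance of $G$, the LD-tree for $P'$ has at least $s$
nodes.
\item Equip $P'$ with any delay declarations under which instances of
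selectable atoms are selectable. If $G$ has a delay-respecting tree without
floundering branches, then some moded instance has a delay-respecting tree
with at least $s$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be the LD-tree of $P'\cup\{G\}$ in case~1, and the given tree in
case~2. In both cases $V$ is an SLD-tree. Call a node of $V$ \emph{compatible}
with an instance of $G$ if its current instance unifies with it, after renaming
apart. By lifting, the nodes compatible with a moded instance form an SLD-tree
for that instance, with the same selected addresses. This is the LD-tree in
case~1, and it is delay-respecting in case~2. So it suffices to find a moded
instance that is compatible with $s$ nodes.

In every answer of $V$, all $2n$ entries are bits. Otherwise, replacing the
variables by \texttt{[]} would give an instance of $G$ that follows from $P'$
but not from $P_{\mathrm{mix}}$. By completeness, each of the $2^n$ solutions
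is therefore the answer of a successful branch. At every node of such a branch,
each entry is a bit or a variable.

For such a node, let $n-\alpha$ be the number of distinct variables in the
first list, and $n-\beta$ the number in the second. The bit vectors that are
instances of the first list are described by $\alpha$ independent equations of
the form $x_i=0$, $x_i=1$ or $x_i+x_j=0$. Likewise there are $\beta$ equations
for $y$. The node is compatible with exactly $2^{n-\alpha}+2^{n-\beta}$ moded
instances.

Let $d=n/10$, and suppose $\alpha+\beta\ge d$. Choose $d$ of the equations.
Every non-trivial combination of their left-hand sides is a non-zero form in at
most $2d=n/5$ coordinates. By Lemma~\ref{code}, the left-hand sides are
independent on the space of solutions. Hence at most $2^{n-d}$ solutions are
answers below this node.

We have $\alpha+\beta=0$ at the root and $\alpha+\beta=2n$ at a successful
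leaf. On each successful branch, mark the first node with $\alpha+\beta\ge d$.
By the previous paragraph at least $2^d$ nodes are marked, so they have at
least $2^d/\|P'\|$ parents. Each parent has $\min(\alpha,\beta)<d/2$, and is
thus compatible with more than $2^{n-d/2}$ of the $2^{n+1}$ moded instances.
By averaging, some moded instance is compatible with at least
$2^{d/2}/(2\|P'\|)=s$ parents.
\end{proof}

\noindent
The queries have size $O(n)$, so the bound is exponential in their size. By
lifting, part~1 remains true if the output list is replaced by a single
variable. Thus Corollary~\ref{modes} is false for programs without delays,
although two copies of $P_{\mathrm{mix}}$ that differ in the order of one
clause body would do.

\subsection{The Identity Test}

Let $P_{\mathrm{diff}}$ be the following program.
{\small
\begin{verbatim}
  differ([],[]).
  differ([X|Xs],[Y|Ys]) :- neg(X,Y), differ(Xs,Ys).
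  neg(0,1).   neg(1,0).
\end{verbatim}
}
\noindent
Let $G=\mathtt{differ}([X_1,\dots,X_n],[Y_1,\dots,Y_n])$, and obtain $G_i$
from $G$ by replacing $Y_i$ with $X_i$. Consider the feasible rule that selects
an atom unifying with no clause head if there is one, and the rightmost atom
otherwise. Under this rule each $G_i$ has a failed tree with at most $n+1$
nodes.

\begin{theorem}\label{differ}
Let $n\ge1$, and let $P'$ be a program with \block\ declarations that agrees
with $P_{\mathrm{diff}}$ on $G$. If no left-based derivation of $P'\cup\{G\}$
flounders, then some $G_i$ has a left-based tree with at least
$2^n/(n\|P'\|)$ nodes.
\end{theorem}

\begin{proof}
Always select the leftmost selectable atom, and let $V$ be the resulting tree
for $G$. It is an SLD-tree. As before, each of the $2^n$ solutions is the
answer of a branch, along which every entry is a bit or a variable.

Call $i$ \emph{free} at a node if the $i$th entries of both lists are
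variables. It is then free at all ancestors too. By lifting, the same steps are
possible from $G_i$, and each query changes at most by the identification of
two variables. This does not affect which atoms are blocked. So every node at
which $i$ is free has a counterpart in the tree for $G_i$.

On each successful branch, mark the first node at which no index is free. Such
a node determines the solution, so at least $2^n$ nodes are marked. They have
at least $2^n/\|P'\|$ parents, each with a free index. Some index is free in at
least a fraction $1/n$ of these.
\end{proof}

\subsection{Blocked Atoms in Non-ground Answers}

The last example shows that in Definition~\ref{sim}, we cannot ask for the
empty query when the answer is not ground.

\begin{example}\label{residue}
Consider the clause \verb|p(H,X,Y) :- b(X), b(Y)| with the facts \verb|b(0)|
and \verb|b(1)|. Let the rule select \verb|b(Y)| first exactly when the first
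argument of the query is \verb|1|. Then \verb|p(0,X,Y)| and \verb|p(1,X,Y)|
enumerate the four pairs of bits in different orders.

Suppose a program with \block\ declarations simulates this rule on linear
queries when the leftmost selectable atom is selected, and does not flounder on
\verb|p(H,X,Y)|. Take a successful branch for \verb|p(0,X,Y)| and lift it to
\verb|p(H,X,Y)|. By completeness, the lifted derivation has one of the four
answers, and so it never binds \verb|H| to a non-variable term. Substituting
\verb|0| or \verb|1| for \verb|H| leaves the same atoms blocked. Hence the same
steps form a successful branch for \verb|p(1,X,Y)|, and conversely. The two
queries thus enumerate the pairs in the same order, a contradiction.
\end{example}

\section{Related Work}\label{related}

\textbf{Smaus}, \textbf{Hill} and \textbf{King}~\cite{SHK01} supply our
execution model and our question. They show that \block\ declarations suffice
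to ensure termination and freedom from errors for classes of moded and typed
programs, and they give programs whose termination depends on derivations being
left-based. They verify programs as written, whereas we transform them. In
exchange, Theorem~\ref{main} needs no modes or types, and Theorem~\ref{mix}
shows that a dependence on the selection rule cannot always be removed by
rewriting the program without an exponential loss.

The closest earlier work is the \emph{compiling control} of
\textbf{Bruynooghe}, \textbf{De Schreye} and \textbf{Krekels}~\cite{BDK89},
developed further by \textbf{Nys} and \textbf{De Schreye}~\cite{ND18}. It turns
a program and an instantiation-based selection rule into a program run from
left to right. It starts from an intended call pattern and needs a finite
abstract description of the computation. The resulting programs are practical,
which ours are not. On the other hand, we treat all computable rules and all
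linear call patterns at once. Theorem~\ref{mix} shows that no compiler producing
a single pure left-to-right predicate can do this with polynomial overhead, even
for two call patterns.

\textbf{Naish}~\cite{Nai85}, \textbf{L\"uttringhaus-Kappel}~\cite{Lut93} and
\textbf{King} and \textbf{Martin}~\cite{KM06} generate delay declarations
automatically, in the last case together with a program transformation. Their
problem is to find good control. Ours is whether given control can be
expressed at all.

\textbf{Somogyi}, \textbf{Henderson} and \textbf{Conway}~\cite{SHC96} compile a
separate version of a predicate for each mode in Mercury.
\textbf{Naish}~\cite{Nai14} gives a program whose delays cannot be eliminated
by reordering clause bodies, though a different program with two passes does
without them. We know of no earlier lower bound on the cost of serving two
modes that holds for every pure Prolog program for a relation.

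Several of our tools come from elsewhere. \textbf{Berkowitz}~\cite{Ber82}
showed that negation can be simulated monotonically when the number of true
inputs is known; see also \textbf{Valiant}~\cite{Val86}. Lemma~\ref{path} is a
version of this idea for terms. That priorities can be used to test for absence
is known for Petri nets~\cite{Hac76} and for Constraint Handling
Rules~\cite{GMM13}. There, the preferred action can disable its rival. In a
pure logic program every atom must eventually be resolved, which is why our
wrong guesses have to be few and harmless. Lemma~\ref{code} is a counting
argument of the Gilbert--Varshamov type.

\section{Discussion and Future Work}\label{discussion}

We have shown that frozen predicates and left-based derivations can simulate
every computable selection rule on linear queries, and that the identity test
extends this to all atomic queries. Conversely, selecting the leftmost
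selectable atom takes polynomial time. So for linear queries with ground
answers, and up to program transformation and polynomial overhead, \block\
declarations are as powerful as arbitrary feasible selection rules.

Regarding the three positions in the introduction, we conclude that (a)~one
pure program can serve all tractable modes in polynomial time, but in general
only with delays; (b)~on linear queries no stronger delay construct is needed;
and (c)~this depends on the default order.

The construction is a result about expressiveness. Its polynomial is large, it
assumes a finite alphabet, and it concerns calls made as the initial query. It
does not apply to a call that is itself waiting, since Lemma~\ref{first} then
fails. It would be useful to identify classes of rules that can be simulated
with constant overhead. Our lower bounds count whole trees, and we do not know
whether Theorem~\ref{mix} also holds for the time to the first answer.

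\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{horn}}]
Take a deterministic one-tape machine that decides whether
$\nxt(a_1\cdots a_n)=v$. It starts on square $0$, with $a_j$ on square $j$ and
$v$ written after the word. Let $\tau$ bound its running time for the given $v$
and all words of length $n$, and also the length of its input. We can compute
$\tau$ by trying all these words. If $R$ is feasible, we take a polynomial
instead.

For $0\le t\le\tau$ and $|i|\le2\tau-t$, let $\sg{tab}(k,n,v,t,i,b)$ say that
square $i$ has content $b$ at time $t$. The content includes the state if the
head is on that square. For $t=0$ and $1\le j\le n$, content $a$ on square $j$
is concluded from $\sg{in}(k,j,a)$. The initial content of each other square is
concluded from $\sg{in}(k,n,a)$, for every letter $a$. The contents of three
adjacent squares at time $t$ determine the middle one at time $t+1$. Each such
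implication is expressed by two gates and a further private signal. Each
content that includes the accepting state implies $\sg{sel}(k,n,v)$.

If $h=n$, then by induction on $t$ exactly the true contents are derivable. If
$h<n$, no content that includes a state is derivable at time $0$, and hence none
is at any later time. The gates can be listed in time polynomial in $\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{routine}}]
The arguments in $P^R$ are of six kinds: terms over $\Sigma$, subterms of $T$,
the numerals computed by \texttt{len}, parts of the store, the flag $D$, and
ground data (counters, addresses, positions, items, signals and the output of
\texttt{gates}). No step unifies arguments of different kinds.

Each routine or \texttt{fire} predicate has a single clause, or comes from
Proposition~\ref{tm}, or has clauses that differ in the principal symbol of a
first argument that is frozen or ground. So a selectable atom has at most one
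resolvent. Among these predicates, only \texttt{inside} and \texttt{scan}
inspect subterms of $X$ and $T$. Being frozen, and having a clause for each
symbol, they match these subterms without binding them. None of the predicates
instantiates $Y$, $D$ or the second argument of a \texttt{node} atom. To prove
(1), it remains to exclude failure on numerals and on the store. Put
$L=|X|+|T|$.

\medskip\noindent
\textbf{Part 1} (numerals). The \emph{value} of $\mathtt{s}^i(0)$, or of
$\mathtt{s}^i(z)$ for a variable $z$, is $i$. Each atom $\mathtt{len}(t,A,B)$
in the derivation belongs to one occurrence of a subterm $t$ in $X$ or $T$,
taken as they are at the end of the derivation. Let $i$ be the number of letters
that precede this occurrence in $w(X)w(T)$. Call $i$ and $i+|t|$ the
\emph{intended values} of $A$ and $B$.

We claim that after each step, the numerals can be made ground so that they
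have their intended values and so that $A\le B$ in each atom
$\mathtt{leq}(A,B)$. This holds after the step for \texttt{main}. A step for
\texttt{len} preserves it because $|t|\ge1$. A step for \texttt{inside}
preserves it because $|f(t_1,\dots,t_r)|=2+\sum_j|t_j|$. In a step for
$\mathtt{leq}(\mathtt{s}(A),B)$, the chosen ground instance of $B$ is positive,
so it matches the head, and the inequality passes to the predecessors. The
predicates \texttt{each} and \texttt{start} only read numerals. The same
argument applies to each selectable atom of $Q$. Hence no step fails on a
numeral, and no numeral exceeds its intended value.

Suppose $Q$ is quiet. We show by induction on $t$ that in $\mathtt{len}(t,A,B)$
the value of $B$ exceeds that of $A$ by at least $|t|$. If $t$ is a variable,
this holds because $\mathtt{leq}(\mathtt{s}(A),B)$ has been run as far as
possible. Otherwise the \texttt{inside} atom has been resolved, and the
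induction hypothesis applies to its body. So $K$ has value $|X|$ and $N$ has
value $L$. Since \texttt{start} creates one \texttt{fire} atom for each
\texttt{s} of $K$, (3) follows.

\medskip\noindent
\textbf{Part 2} (generating gates). Every initial call
$\mathtt{each}(N,0,I,S,D)$ is for an item $I$ of $(X,T)$, and there is at most
one for each item. It installs $\Gamma(I,n)$ only for $n$ up to the value of
$N$. So every installed gate belongs to the network of $(X,T)$. If $Q$ is
quiet, all items have been reached and $N$ has value $L$, so the whole network
has been installed.

There are $O(L)$ items, each of size $O(L)$. Hence there are $O(L^2)$ calls of
\texttt{gates}, each with input of size $O(L)$. The steps for \texttt{install}
and its descendants are linear in number in the size of the output of
\texttt{gates}. There are $O(L^2)$ other steps. With Proposition~\ref{tm} and
Lemma~\ref{horn}, this gives (2).

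\medskip\noindent
\textbf{Part 3} (the store). For a ground term $x$, let $\bar x$ be the
sequence of its symbols in prefix order. No such sequence is a proper prefix of
another. We assign a \emph{location} to each part of the store. The term $S$
has the empty location. If $\mathtt{t}(\dots)$ has location $\lambda$, its
argument for $g$ has location $\lambda g$. If the second argument of
$\mathtt{cell}(x,\cdot,\cdot)$ has location $\lambda$, the third has location
$\lambda\bar x$.

The clauses for \texttt{cell} respect this assignment, so only terms with the
same location are ever unified. The symbol \texttt{t} occurs only at proper
prefixes of sequences $\bar x$ for signals $x$. The symbol \texttt{on} occurs
only at such sequences themselves. So there is no clash. The occur-check
succeeds because proper subterms have longer locations. This completes the proof
of (1).

Call a signal $x$ \emph{raised} if a step for \texttt{fire} or \texttt{pass} has
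put \texttt{on} at location $\bar x$. A term with this location is non-variable
only if $x$ is raised. Suppose \texttt{finish} has not been resolved. Then $D$
is a variable, and all atoms $\mathtt{pass}(D,\cdot)$ are blocked. So a signal
is raised only by \texttt{fire}, or by an installed gate whose premises are
both raised. Hence all raised signals are in $Z$. The first argument of the atom
for $v$ has the location of $\sg{go}(v)$. This gives the first half of (4).

If $Q$ is quiet, all \texttt{cell} atoms have been resolved. So the third
argument of each call $\mathtt{cell}(x,S,\cdot)$ is the subterm of $S$ at
$\bar x$, and it is \texttt{on} if $x$ is raised. Since no \texttt{both} or
\texttt{pass} atom is selectable, the raised signals are closed under the
network. Thus all of $Z$ is raised, which gives the second half of (4).

\medskip\noindent
\textbf{Part 4} (the end of a branch). Under the assumptions of (5), no
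\texttt{scan} or \texttt{inside} atom is blocked, so all of them have been
resolved. By induction from left to right, all numerals are then ground. Hence
no \texttt{leq}, \texttt{each} or \texttt{start} atom is blocked. All calls of
\texttt{gates} are complete, so no \texttt{install} atom is blocked. Since $D$
is bound, the atoms $\mathtt{pass}(D,\cdot)$ have bound both premises of every
gate. So no \texttt{both} or \texttt{pass} atom is blocked. Thus $Q$ has no
blocked routine atom, and being quiet, it has no routine atom at all.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{code}}]
Choose $a$ and $b$ independently and uniformly. The matrices $L_a$ form a group,
isomorphic to the group of units of $\mathbb F_2[z]/(z^n)$. So $L_a^{-1}$ and
$L_b^{-1}$ are independent and uniform in this group. The solutions are the pairs
$(L_a^{-1}u,\,L_b^{-1}Ju)$ with $u\in\mathbb F_2^n$. Hence, for row vectors
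$\lambda$ and $\mu$, the form $\lambda x+\mu y$ vanishes on all solutions if and
only if
\begin{equation}\label{dual}
\lambda L_a^{-1}=\mu L_b^{-1}J .
\end{equation}
This is impossible if exactly one of $\lambda$ and $\mu$ is zero. Suppose both
are non-zero, and let the last $1$ of $\lambda$ be at index $i$.

For any $c$, the last $1$ of $\lambda L_c$ is also at $i$. For $k<i$, its $k$th
entry is $c_{i-k}$ plus a function of $c_1,\dots,c_{i-k-1}$. So the left-hand
side of (\ref{dual}) is uniform on the $2^{i-1}$ vectors whose last $1$ is at
$i$. In the same way, for some $j$ depending on $\mu$, the right-hand side is
uniform on the $2^{n-j}$ vectors whose first $1$ is at $j$. These two sets are
disjoint if $j>i$, and share at most $2^{i-j}$ vectors otherwise. Thus
(\ref{dual}) has probability at most
$2^{i-j}/(2^{i-1}2^{n-j})=2^{1-n}$.

The number of pairs $(\lambda,\mu)$ with at most $n/5$ ones is at most
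$2^{2n\eta}$, where $\eta<0.47$ is the binary entropy of $1/10$. So the
probability that some non-zero such pair satisfies (\ref{dual}) is less than
$2^{1-0.06n}$. This is less than $1$ for $n\ge20$.
\end{proof}

\end{document}
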